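# MAML Provably Learns to Be ANIL

Claude

*Autonomous unpublished manuscript*

## Abstract

MAML lets every layer of a network adapt to a new task, yet the initializations it finds adapt little besides the last layer. This phenomenon, called feature reuse, is the main evidence that gradient-based meta-learning works by learning representations. We prove it for smooth nonlinear networks of any depth that end in a linear layer and a head, when the inner step is small. At every approximate second-order stationary point whose hidden features can express the tasks, the tangent kernel collapses onto the shared task space. MAML then predicts as ANIL does with the ground-truth representation, and layers with high-dimensional inputs stop adapting. The theorem requires finitely many shots and one more hidden unit than the tasks need, and we show that both requirements are necessary. In the multi-task linear setting, MAML from a small random initialization first does the opposite of feature reuse. It later converges to feature reuse if and only if both requirements hold.

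## 1 Introduction

Model-Agnostic Meta-Learning (MAML) (Finn et al., 2017) searches for an initialization from which a few gradient steps solve a new task. Raghu et al. (2020) proposed two explanations of its success. Under *rapid learning*, the inner loop builds new features for each task. Under *feature reuse*, the initialization already contains the features and the inner loop only recombines them. Their experiments favored feature reuse. This led them to ANIL, which adapts only the last layer and performs about as well.

Collins et al. (2022) proved that MAML and ANIL recover a shared representation in two-layer linear networks. Their MAML theorem uses infinitely many samples per task and starts from a zero head and a correctly scaled representation near the ground truth. When the head is zero, the inner gradient of every other layer vanishes. Feature reuse is therefore present from the start, just as it is imposed by definition in analyses of ANIL. This leaves the original observation unexplained:

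> *Why does MAML, which is free to adapt its representation, learn not to? When does it fail to?*

**Main contributions.** We study exact, second-order MAML with one inner step on $m$ samples. The tasks share a $k$-dimensional space of functions, and the representation has width $p$.

- *Feature reuse in deep networks (Theorem 1).* Let $m<\infty$ and $p>k$. At every bounded approximate second-order stationary point whose hidden features can express the tasks, MAML approximately coincides with ANIL on the ground-truth representation. The depth is arbitrary, all layers are trained in both loops, and one shot is enough. For binary classification, the tasks may be arbitrary nonlinear functions of non-Gaussian inputs.
- *Exact freezing (Theorem 2).* In the linear setting, under the same two conditions, the inner update of the body converges to exactly zero from almost every bounded initialization.
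- *Rapid learning comes first (Theorem 3).* From a small initialization, MAML first reaches a solution that adapts only the body. The cause is task diversity. If $m=\infty$, MAML stays there and attains zero loss. If $m<\infty$ and $p=k$, it keeps adapting the body and permanently misses a task direction.

The setting of the MAML theorem of Collins et al. has $m=\infty$ and $p=k$. Our results show that its conclusion depends on the initialization, and that feature reuse in general has a different cause: the sampling noise of the few-shot support set.

**Related work.** The closest work after Collins et al. (2022) is Yüksel et al. (2024). They showed that with finitely many shots, first-order ANIL on a linear network unlearns directions orthogonal to the tasks. Saunshi et al. (2021) showed that train-validation splitting favors low-rank linear representations. We take from these papers the idea that support noise penalizes useless directions. Both freeze the body by definition. Arnold et al. (2021) computed the local minima of the MAML loss for a scalar two-layer model, where either layer can do the adapting. Chijiwa et al. (2022) observed that the inner gradients of the body decay during meta-training and gave a heuristic explanation. To our knowledge, no earlier theorem derives the freezing of the body from the MAML objective. Appendix A discusses further work.

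**Notations.** Functions carry the norm and inner product of $L^2(P)$, where $P$ is the input distribution. We write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$ and identify finite-rank operators with their kernels. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Hilbert–Schmidt inner product and norm, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. The positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

A task $\tau$ is a conditional distribution of a label $y$ given $x\sim P$, with regression function $f_\tau(x)=\mathbb E[y\mid x,\tau]$. We suppose that the task covariance $\Sigma=\mathbb E[f_\tau\otimes f_\tau]$ has rank $k$. Its range $U$ is the *ground-truth representation*. Its nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_k$, and $\bar\lambda$ is their sum.

The network has a *trunk* $\psi_\vartheta(x)\in\mathbb R^n$ of arbitrary architecture, a linear layer $B\in\mathbb R^{n\times p}$, and a *head* $w\in\mathbb R^p$. The *body* is $(B,\vartheta)$. With $\theta=(w,B,\vartheta)$ and a scale $\alpha\in(0,1]$, the prediction $f_\theta$ is given by
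$$F_\theta(x)=w^\top B^\top\psi_\vartheta(x),\qquad f_\theta=F_\theta/\alpha .$$
Define $\Psi:\mathbb R^n\to L^2(P)$ by $\Psi c=c^\top\psi_\vartheta$. The *learned representation* is $H=\Psi B$. Fix a closed subspace $\mathcal V\subseteq L^2(P)$ containing $U$ and the coordinates of every $\psi_\vartheta$. We write $U^\perp$ for the orthogonal complement of $U$ in $\mathcal V$.

**Assumption 1 (Tasks).** The label $y$ has finite moments of all orders. Negating all labels preserves the task distribution. There is $v>0$ such that $\mathbb E[y^2z(x)h(x)]=v\langle z,h\rangle$ for all $z\in U^\perp$ and $h\in\mathcal V$.

The symmetry corresponds to the random assignment of class labels in few-shot training. The last condition holds in two standard settings.

- *Binary classification.* If $y\in\{\pm1\}$, it holds with $v=1$ and $\mathcal V=L^2(P)$, for all inputs and tasks.
- *The linear setting.* Here $x\sim\mathcal N(0,I_d)$ with $d>k$, the trunk is $\psi(x)=x$, and $y=f_\tau(x)+\mathcal N(0,\sigma^2)$ with $f_\tau$ linear. We take $\mathcal V$ to be the linear functions and identify it with $\mathbb R^d$. Then $\mathbb E[y^2xx^\top]=vI+2\Sigma$ with $v=\bar\lambda+\sigma^2$.

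**Assumption 2 (Smooth trunk).** The map $\vartheta\mapsto\psi_\vartheta(x)$ is $C^4$. Its derivatives of orders $0$ to $4$ have operator norm at most $\rho(x)(1+\|\vartheta\|)^q$, where $\rho\ge1$ has finite moments of all orders.

This covers networks of any depth with tanh, softplus or GELU activations on sub-Gaussian inputs.

## 3 Algorithms

**MAML.** Given a support set $(x_j,y_j)_{j\le m}$ drawn i.i.d. from a task, the inner loop takes one gradient step of size $\alpha^2$ on $\frac1{2m}\sum_j(f_\theta(x_j)-y_j)^2$. The adapted predictor is
$$\hat f=f_{\theta+\alpha g},\qquad g=\frac1m\sum_{j=1}^m\big(y_j-f_\theta(x_j)\big)\nabla_\theta F_\theta(x_j).$$
The outer loop minimizes the excess query loss
$$\mathcal L(\theta)=\tfrac12\,\mathbb E\|\hat f-f_\tau\|^2 .$$
In statements about dynamics, it runs the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$. The case $m=\infty$ replaces support averages by expectations.

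In the linear setting, dividing $B$ and $w$ by $\sqrt\alpha$ gives exactly the model of Collins et al. (2022) with inner step size $\alpha$. Their initialization is $B^\top B=I$, $w=0$ in our units. In general, a small $\alpha$ makes the inner step short but places no limit on how far the outer loop moves the features.

**ANIL.** ANIL keeps the head component $g_w$ of $g$ and discards the body component $g_{\rm body}$.

### 3.1 Role of Few Shots

Write $\mu=f_\theta$ for the predictor before adaptation. The tangent kernel $M(x,x')=\langle\nabla F_\theta(x),\nabla F_\theta(x')\rangle$ splits into a head part and a body part:
$$M=HH^*+T,\qquad T=\|w\|^2\,\Psi\Psi^*+T_0. \tag{1}$$
Here $T_0\succeq0$ is the contribution of the trunk. It depends on $(w,B)$ only through $Bw$, and it is quadratic in $Bw$.

For a kernel $D$, put $D[y]=\frac1m\sum_jy_jD(\cdot,x_j)$ and $D[\mu]=\frac1m\sum_j\mu(x_j)D(\cdot,x_j)$. For small $\alpha$ we have $\hat f\approx M[y]+(\mu-M[\mu])$. The first term has risk
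$$G(M)=\tfrac12\,\mathbb E\|M[y]-f_\tau\|^2 .$$
Any mass of $M$ on $U^\perp$ adds variance of order $1/m$ and no signal. Consequently, for finite $m$, $G$ has a unique symmetric minimizer $M_*$. It is positive semidefinite with range $U$ (Lemma 1). The predictor $M_*[y]$ is exactly what ANIL computes from $w=0$ and $HH^*=M_*$.

The head kernel $HH^*$ can be shaped to fit $U$. The body kernel contains $\|w\|^2\Psi\Psi^*$, which has mass on every direction that the trunk represents. Support noise therefore favors the head. When $m=\infty$ this preference disappears. In the linear setting, $B=0$ and $\|w\|=1$ then give $M=I$ and zero loss.

**Technical challenges.** The function $G$ is convex, but the body kernel is an uncontrolled nonlinear function of $\theta$. The Hessian of $\mathcal L$ can be of order $\alpha^{-2}$. Finally, at width $k+1$ the network need not have an unused unit, which standard overparameterization arguments require.

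## 4 Main Results

A point $\theta$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(\theta)\|\le\varepsilon$ and $\nabla^2\mathcal L(\theta)\succeq-\varepsilon I$. Such points are the standard target of nonconvex gradient methods (Jin et al., 2017).

**Definition 1 (Regular point).** A point $\theta$ is *$(R,\eta)$-regular* if:

1. $\|\theta\|\le R$ and $|f_\theta|\le R\rho$;
2. $f_\theta$ and each unit function in $U$ lie within distance $\eta$ of $\{\Psi c:\|c\|\le R\}$.

The second condition asks only that the trunk be expressive. The trunk may represent any number of irrelevant directions, and nothing is assumed about the alignment of $H$ with $U$. In the linear setting the condition holds with $\eta=0$ for $R$ large enough. The same is true on a finite pool of inputs whenever the trunk features span all functions on the pool, which is generic for sufficiently wide tanh or softplus networks (Nguyen and Hein, 2017).

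**Theorem 1 (Feature reuse in deep networks).** Suppose Assumptions 1 and 2 hold, $1\le m<\infty$ and $p\ge k+1$. Let $\theta$ be $(R,\eta)$-regular and $\varepsilon$-stationary, and put $\xi=(\alpha+\varepsilon+\eta)^{1/30}$. Then:

(a) The tangent kernel collapses onto the ground truth: $\|M-M_*\|_F\le C\xi$.

(b) MAML predicts as ANIL does on the ground truth: $\mathbb E\|\hat f-M_*[y]\|^2\le C\xi^2$.

(c) If $\gamma=\lambda_{k+1}(\Psi\Psi^*)>0$, the representation is learned and only the head adapts:
$$\|HH^*-M_*\|_F\le \frac{C\xi}{\gamma},\qquad \mathbb E\|g_{\rm body}\|^2\le \frac{C\xi}{\gamma},\qquad \mathbb E\|g_w\|^2\ge\bar\lambda-\frac{C\xi}{\gamma}.$$

The constant $C$ depends only on $R$, $m$, $q$, the moments of $\rho$, and the task distribution.

Depth and width enter only through $R$, $q$ and $\rho$. We have not optimized the exponent. Part (c) is uninformative only when the trunk has itself become nearly $k$-dimensional. Even then, every dense layer whose input has not collapsed is frozen.

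**Corollary 1 (Layerwise freezing).** In the setting of Theorem 1, consider a neuron whose weight vector $u$ enters the network only through $\langle u,z(x)\rangle$. Let $\chi(x)$ be the derivative of $F_\theta(x)$ with respect to this pre-activation, and suppose $|\chi|,\|z\|\le R\rho$. Suppose also that
$$P(|\langle e,z(x)\rangle|\le t)\le Rt$$
for all $t>0$ and all unit $e$ in some $(k+1)$-dimensional subspace. Then $\mathbb E\|g_u\|^2\le C\xi^{1/10}$.

Theorem 1 concerns the loss landscape. By Lemma 3, for almost every initialization it applies with $\varepsilon=0$ to any regular limit of the gradient flow. We do not prove that a deep trunk remains regular during training.

### 4.1 Dynamics in the linear setting

In the linear setting we can follow the whole trajectory with no regularity hypothesis. Assumption 1 is in force throughout. The thresholds $\alpha_0$ below may depend on $m,d,p$ and the task distribution, but not on the training time.

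**Theorem 2 (Exact freezing).** Let $m<\infty$ and $p\ge k+1$. For every $R_0$ there is $\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$. For almost every initialization with $\|\theta\|\le R_0$ and $\|f_\theta\|\le R_0$, the flow converges to a point with
$$w=0,\qquad BB^\top=M_*.$$
In particular $\operatorname{col}(B)=U$, and $g_{\rm body}=0$ for every task and every support set.

The next result describes the route to this limit, and what happens when either hypothesis fails. Define
$$s_0=\frac{m\bar\lambda}{(m+1)\bar\lambda+dv},\qquad c_*=1+\Big(\frac{\bar\lambda}{\lambda_1}-1\Big)\Big(1+\frac{m\bar\lambda}{dv}\Big),$$
with $s_0=1$ and $c_*=\infty$ if $m=\infty$.

**Theorem 3 (Rapid learning).** Let $k\ge2$, $p\ge1$ and $1\le m\le\infty$. There is $\alpha_0>0$ such that the following holds for every fixed $\alpha\le\alpha_0$. Start the flow at $\omega(w_0,B_0)$, where $w_0\ne0$, and put $t_1=\log(1/\omega)/(2\bar\lambda)$.

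(a) *Rapid learning comes first.* Let $1<c_1<c_2<c_*$. As $\omega\to0$, we have $B(t)\to0$ and $\|w(t)\|^2\to s_0$, uniformly over $t\in[c_1t_1,c_2t_1]$.

(b) *With infinitely many shots it is permanent.* If $m=\infty$, then for all small $\omega$ the flow converges to a point with $\mathcal L=0$. As $\omega\to0$, we have $\sup_{t\ge0}\|B(t)\|\to0$ and $\|w(\infty)\|\to1$.

(c) *Without a spare unit the body never freezes.* If $m<\infty$ and $p\le k$, then for all small $\omega$ the flow converges to a point with $Bw=0$ and $\|w\|^2\ge c$. Here $c>0$ does not depend on $\alpha$ or $\omega$. In particular $\operatorname{rank}B<k$, so some nonzero element of $U$ is orthogonal to $\operatorname{col}(B)$.

During the plateau in (a), the adapted predictor is approximately $\frac{s_0}{m}\sum_jy_jx_j$, a gradient step on the raw inputs. The guaranteed relative length of the plateau grows with the task diversity $\bar\lambda/\lambda_1$ and with the number of shots per dimension.

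The solution in (b) has zero training loss but adapts poorly from few samples. On a new task with $m'$ samples, its mean squared error tends to $(dv+\bar\lambda)/m'$ as $\omega\to0$. The feature-reuse solution, in which $BB^\top$ is the projection onto $U$, has error $(kv+\bar\lambda)/m'$. Part (b) concerns the size of $B$ and makes no claim about its direction.

Parts (b) and (c) show that Theorem 1 is false for $m=\infty$ and for $p=k$. Together with Theorem 2 they give a complete criterion.

**Corollary 2.** In the linear setting, let $k\ge2$, fix a sufficiently small $\alpha$, and draw the initial parameters i.i.d. from $\mathcal N(0,\omega^2)$. As $\omega\to0$,
$$\mathbb P\big(\text{the flow converges to a point with } w=0,\ \operatorname{col}(B)=U\big)\longrightarrow\begin{cases}1&\text{if } m<\infty\text{ and }p>k,\\0&\text{otherwise.}\end{cases}$$

## 5 Proof Sketch

### 5.1 Theorem 1

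Let $\Lambda=\nabla G(M)$. Strong convexity gives $c\|M-M_*\|_F^2\le\langle\Lambda,M\rangle-\langle\Lambda,M_*\rangle$. It suffices to show that $\langle\Lambda,M\rangle\approx0$ and that $\Lambda$ is nearly nonnegative on $U$. We never perturb the trunk, which is why its architecture is irrelevant.

Rescaling $w$ and $B$ gives the first claim. For the second, we perturb $B$ only on $w^\perp$. This changes neither the output nor the body kernel. Since $p\ge k+1$, there are $k$ such directions, and one of two cases holds.

- One of these directions is nearly unused. It can then be filled with any task function, so second-order stationarity gives the claim.
- All $k$ directions are used. First-order stationarity then shows that their features lie nearly in the null space of $\Lambda$ and that their projections span $U$. Every task function is therefore a null vector plus an element of $U^\perp$. On $U^\perp$, the quadratic form of $\Lambda$ is $v/m$ times that of $M$, so it is nonnegative.

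### 5.2 Theorems 2 and 3

For Theorem 2, Theorem 1 places the limit near $M_*$, and a local argument makes the conclusion exact.

For Theorem 3, near the origin $B$ grows at rate at most $2\lambda_1$, whereas $w$ grows at rate $2\bar\lambda$. A column of $B$ helps with one task direction, while $w$ acts as a learning rate for all of them. With diverse tasks, $w$ wins this race. Once $w$ is large, keeping the output bounded forces $Bw\approx0$, which occupies one hidden unit. If $p=k$, the other units cannot cover $U$, and the uncovered direction keeps $w$ away from zero.

## 6 Conclusion

In the settings studied here, feature reuse is MAML's response to few-shot noise. It holds at every regular second-order stationary point of a deep network that has one spare unit. Without the noise or the spare unit, MAML can settle permanently on adapting the body. Our results assume one short inner step, squared loss, sign-symmetric tasks, and the population objective over tasks. Longer inner loops and the training dynamics of a deep trunk remain open.

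## A Additional Related Work

**Kernel views of MAML.** The tangent kernel is due to Jacot et al. (2018), and our output scaling is that of Chizat et al. (2019). Zhou et al. (2021) treated the inner loop as a kernel method. Wang et al. (2022) proved global convergence of MAML in a wide limit where the kernel stays fixed during meta-training. Here only the inner step is close to linear, and the kernel is what the outer loop learns.

**Adapting the body.** Oh et al. (2021) and Chua et al. (2021) showed that adapting the body can help when tasks do not share a representation exactly. Finn and Levine (2018) constructed deep networks on which one gradient step emulates any learning algorithm. That relies on a nonlinear inner step, outside our regime. Kao et al. (2022) found that zeroing the head by hand improves MAML. Theorems 2 and 3 describe when MAML does this unaided.

**Techniques.** Testing second-order optimality with an unused column is a standard idea in low-rank optimization (Journée et al., 2010). It is the first of the two cases in Step 3 of Appendix C.

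## B General Lemmas

Let $N$ be the operator on $\mathcal V$ with $\langle f,Nh\rangle=\mathbb E[y^2f(x)h(x)]$. Put
$$S=\Big(1-\frac1m\Big)\Sigma+\frac1mN,\qquad b=\frac vm,\qquad \Lambda=\tfrac12(SM+MS)-\Sigma.$$
The coordinates of $\nabla F_\theta$ are $L^2$ limits of elements of $\mathcal V$, so all kernels below act on $\mathcal V$.

**Lemma 1.** Let $m<\infty$. The operator $S$ preserves $U$, equals $bI$ on $U^\perp$, and satisfies $cI\preceq S\preceq CI$. We have $\nabla G(M)=\Lambda$. The unique symmetric minimizer $M_*$ of $G$ is positive semidefinite with range $U$, and
$$\operatorname{tr}(SM_*)=\bar\lambda,\qquad \langle\Lambda,M-M_*\rangle\ge c\|M-M_*\|_F^2. \tag{2}$$

*Proof.* By Assumption 1, $N=vI$ on $U^\perp$, so by symmetry $N$ preserves $U$. Jensen's inequality gives $N\succeq\Sigma$. Hence $S\succeq\min(b,\lambda_k)I$, and $S$ is bounded because $U$ is finite-dimensional.

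For a symmetric finite-rank $D$, separating the terms $j=j'$ and $j\ne j'$ gives
$$\mathbb E\|D[y]\|^2=\operatorname{tr}(DSD),\qquad \mathbb E\langle D[y],f_\tau\rangle=\operatorname{tr}(D\Sigma).$$
So $G(M)=\frac12\operatorname{tr}(MSM)-\operatorname{tr}(M\Sigma)+\frac12\bar\lambda$, whose gradient is $\Lambda$. The operator
$$M_*=2\int_0^\infty e^{-tS}\,\Sigma\, e^{-tS}\,dt$$
is positive semidefinite, has range $U$, and solves $SM_*+M_*S=2\Sigma$. Taking traces gives $\operatorname{tr}(SM_*)=\bar\lambda$. With $D=M-M_*$, we get $\langle\Lambda,D\rangle=\operatorname{tr}(DSD)=2(G(M)-G(M_*))$, which proves the rest. ∎

Dots now denote derivatives at $t=0$ along a line $\theta+t\Delta$. Call $\Delta$ *admissible* if it changes only $w$ or only $B$, and satisfies $\|\Delta\|\le C$ and $|\dot\mu|\le C\rho$. Along such a line, $\mu$ is affine in $t$. At a regular point, Assumption 2 gives the pointwise kernel bounds
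$$|M|,\ |\ddot M|\le C\rho\otimes\rho,\qquad |\dot M|\le C\|\Delta\|\,\rho\otimes\rho,\qquad |T|,\ |T_0|\le C\|w\|^2\rho\otimes\rho. \tag{3}$$
We also use the following consequence of Jensen's inequality:
$$\mathbb E\|D[z]\|^2\le\mathbb E\big[z(x)^2\|D(\cdot,x)\|^2\big]. \tag{4}$$

**Lemma 2.** Let $\theta$ be regular and put $r=\mu-M[\mu]$. Then $\mathbb E\|\hat f-M[y]-r\|^2\le C\alpha^2$. For every admissible direction,
$$\dot{\mathcal L}=\langle\Lambda,\dot M\rangle+\mathbb E\big\langle r,\ \dot\mu-M[\dot\mu]-\dot M[\mu]\big\rangle+O(\alpha). \tag{5}$$
If moreover $\dot\mu=0$, then
$$\ddot{\mathcal L}=\langle\Lambda,\ddot M\rangle+\operatorname{tr}(\dot MS\dot M)+\mathbb E\|\dot M[\mu]\|^2-\mathbb E\langle r,\ddot M[\mu]\rangle+O(\alpha). \tag{6}$$

*Proof.* Taylor's formula gives
$$\hat f=M[y]+r+\alpha E,\qquad E(x)=\int_0^1(1-u)\,\nabla^2F_{\theta+u\alpha g}(x)[g,g]\,du. \tag{7}$$
For $|t|\le1$, the vector $g$ and its first two $t$-derivatives have norm at most $\frac Cm\sum_j(|y_j|+\rho(x_j))\rho(x_j)$. By Assumption 2, each of $M[y]$, $r$ and $E$, together with its first two $t$-derivatives, is then bounded by a fixed polynomial in $\rho(x)$, the $\rho(x_j)$ and the $|y_j|$. These bounds have all moments and do not depend on $\alpha$.

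We may therefore differentiate under the expectation. Dropping $\alpha E$ changes $\mathcal L$, $\dot{\mathcal L}$ and $\ddot{\mathcal L}$ by $O(\alpha)$. Negating the labels negates $M[y]-f_\tau$ and fixes $r$, so
$$\tfrac12\mathbb E\|M[y]+r-f_\tau\|^2=G(M)+\tfrac12\mathbb E\|r\|^2.$$
Differentiating this expression gives (5) and (6). ∎

**Lemma 3.** The gradient flow of $\mathcal L$ exists for all $t\ge0$. For almost every initialization, its limit, if it has one, is $0$-stationary. In the linear setting, every bounded trajectory converges to a critical point.

*Proof.* We have $\int_0^t\|\dot\theta\|^2\le\mathcal L(\theta(0))$, so there is no blow-up in finite time.

Lee et al. (2019, Theorem 2) prove the following. For a $C^1$ map whose Jacobian is everywhere invertible, the set of points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one has measure zero. Apply this to the time-one map of the flow, whose Jacobian at a critical point is $e^{-\nabla^2\mathcal L}$.

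In the linear setting $\mathcal L$ is a polynomial. Bounded gradient trajectories of real-analytic functions converge (Łojasiewicz, 1984). ∎

## C Deep Networks

**Proof of Theorem 1.** Put $\delta=(\alpha+\varepsilon+\eta)^{1/3}$ and $Q=\mathbb E\|r\|^2$. All the quantities to be bounded are at most $C$, so we may assume that $\delta$ is below a small constant. Every admissible direction satisfies $|\dot{\mathcal L}|\le C\delta^3$ and $\ddot{\mathcal L}\ge-C\delta^3$.

**Step 1: $Q\le C\delta^2$.** If $\|w\|\le\delta$, use the direction $\dot w=w$. Then $\dot\mu=\mu$ and $\dot M=2T$. By (3) and (5), $\dot{\mathcal L}=Q+O(\delta^2)$, which proves the claim.

If $\|w\|>\delta$, choose $\|c\|\le R$ such that $z=\Psi c-\mu$ has $\|z\|\le\eta$. Use the direction $\dot B=\alpha cw^\top/\|w\|^2$. Its norm is at most $R\delta^2$, and $\dot\mu=\Psi c=\mu+z$. By (3) and (5),
$$\dot{\mathcal L}=Q+\mathbb E\langle r,z-M[z]\rangle+O(\delta^2).$$
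Since $|z|\le C\rho$, the Cauchy–Schwarz inequality gives $\mathbb E[z^2\rho^2]\le C\eta$. By (4), $\mathbb E\|z-M[z]\|^2\le C\eta$. Hence $Q\le C\sqrt{Q\eta}+C\delta^2$, and the claim follows.

Substituting this bound in (5) gives
$$|\langle\Lambda,\dot M\rangle|\le C\delta\quad\text{for every admissible direction.} \tag{8}$$

**Step 2: $|\langle\Lambda,M\rangle|\le C\delta$.** The direction $\dot w=w$ gives $|\langle\Lambda,T\rangle|\le C\delta$. It remains to treat $HH^*$.

If $\|w\|\le\delta$, take $\dot B=B$. Then $\dot\mu=\mu$ and $\dot M=2HH^*+2T_0$, where $\|T_0\|_F\le C\delta^2$.

If $\|w\|>\delta$, take $\dot B=B\Pi$, where $\Pi$ projects onto $w^\perp$. Then $\dot\mu=0$ and $\dot M=2H\Pi H^*$. Since $Hw=\alpha\mu$,
$$\|HH^*-H\Pi H^*\|_F=\alpha^2\|\mu\|^2/\|w\|^2\le C\delta^4.$$
In both cases (8) gives $|\langle\Lambda,HH^*\rangle|\le C\delta$.

**Step 3: $\langle f,\Lambda f\rangle\ge-C\delta^{1/5}$ for all unit $f\in U$.** Since $p\ge k+1$, there is a $k$-dimensional subspace $\mathcal E\subseteq w^\perp$. Take a unit $e\in\mathcal E$ and $z=\Psi c$ with $\|c\|\le R$. The direction $\dot B=ce^\top$ fixes $w$ and $Bw$, so it fixes $\mu$ and $T$. By (1),
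$$\dot M=z\otimes He+He\otimes z,\qquad \ddot M=2z\otimes z.$$
Since $|He|\le C\rho$, inequality (4) and Cauchy–Schwarz bound the second and third terms of (6) by $C\|He\|$. Step 1 bounds the fourth by $C\delta$. Thus (8) and (6) give
$$|\langle z,\Lambda He\rangle|\le C\delta,\qquad \langle z,\Lambda z\rangle\ge-C(\|He\|+\delta). \tag{9}$$
These bounds apply to $z=He$, with $c=Be$. They also apply to every unit $z\in U$, because $\Lambda$ is bounded and the approximation error is $\eta\le\delta$.

*Case 1: some unit $e\in\mathcal E$ has $\|He\|\le\delta^{1/5}$.* The claim follows from the second inequality in (9).

*Case 2: every unit $e\in\mathcal E$ has $\|He\|>\delta^{1/5}$.* Fix such an $e$, put $h=He$, and let $P_U$ be the projection onto $U$. Then
$$\langle h,\Lambda h\rangle=b\langle h,Mh\rangle+\langle(S-bI)h,Mh\rangle-\langle h,\Sigma h\rangle.$$
Both $S-bI$ and $\Sigma$ vanish on $U^\perp$, and $\|Mh\|^2\le C\langle h,Mh\rangle$. Young's inequality and (9) therefore give
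$$\tfrac b2\langle h,Mh\rangle\le C\delta+C\|P_Uh\|^2.$$
On the other hand, $M\succeq HH^*$ gives
$$\langle h,Mh\rangle\ge\langle e,H^*h\rangle^2=\|h\|^4\ge\delta^{4/5}.$$
Since $b>0$ and $\delta$ is small, $\|P_UHe\|^2\ge c\delta^{4/5}$ for every unit $e\in\mathcal E$. As $\dim\mathcal E=\dim U$, the map $P_UH:\mathcal E\to U$ is invertible.

Given a unit $f\in U$, we can thus write $f=P_UHe'$ with $e'\in\mathcal E$ and $\|e'\|\le C\delta^{-2/5}$. Then $z=He'-f$ lies in $U^\perp$, so $\langle z,\Lambda z\rangle=b\langle z,Mz\rangle\ge0$. Expanding this inequality and applying (9) to $e'/\|e'\|$ gives
$$\langle f,\Lambda f\rangle\ge2\langle f,\Lambda He'\rangle-\langle He',\Lambda He'\rangle\ge-C\delta\big(\|e'\|+\|e'\|^2\big)\ge-C\delta^{1/5}.$$

**Step 4: conclusion.** The operator $M_*$ is positive semidefinite with range $U$, so Step 3 gives $\langle\Lambda,M_*\rangle\ge-C\delta^{1/5}$. With Step 2 and (2), we obtain $\|M-M_*\|_F^2\le C\delta^{1/5}=C\xi^2$. This is (a).

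For (b), use $\hat f-M_*[y]=(M-M_*)[y]+r+\alpha E$. The three terms are controlled by (a), Step 1 and Lemma 2.

For (c), $M_*$ has rank $k$, so (1) and Weyl's inequality give
$$\gamma\|w\|^2\le\lambda_{k+1}(M)\le C\xi. \tag{10}$$
Both $\|T\|_F$ and $\mathbb E\|g_{\rm body}\|^2$ are at most $C\|w\|^2$, and $\gamma\le C$. This proves the first two bounds. By sign symmetry, the parts of $g_w$ that come from $y$ and from $\mu$ are uncorrelated. Hence $\mathbb E\|g_w\|^2\ge\operatorname{tr}(SHH^*)$. By (2) and the first bound, this is at least $\bar\lambda-C\xi/\gamma$. ∎

**Proof of Corollary 1.** Moving $u$ in a unit direction $e$ changes $F_\theta$ at rate $\chi\langle e,z\rangle$. For $e$ in the given subspace and any $t>0$, Cauchy–Schwarz gives
$$\|\chi\langle e,z\rangle\|^2\ge t^2\Big(\|\chi\|^2-\mathbb E\big[\chi^2\mathbf 1\{|\langle e,z\rangle|\le t\}\big]\Big)\ge t^2\big(\|\chi\|^2-C\sqrt t\big).$$
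If $\chi\ne0$, take $\sqrt t=\|\chi\|^2/(2C)$. The Courant–Fischer theorem gives $\lambda_{k+1}(M)\ge c\|\chi\|^{10}$, so $\|\chi\|\le C\xi^{1/10}$ by (10). Finally,
$$\mathbb E\|g_u\|^2\le\mathbb E\big[(y-\mu)^2\chi^2\|z\|^2\big]\le C\|\chi\|.\qquad∎$$

**Remark 1 (The points in Theorem 1 exist).** Let $k\ge2$, and take any trunk with $U\subseteq\operatorname{range}\Psi$. Choose $B$ with $HH^*=M_*$ and set $w=0$. This point is $(R,0)$-regular for some $R$ independent of $\alpha$. We check that it is $O(\alpha)$-stationary.

On $\{w=0\}$ we have $\mathcal L=G(HH^*)$, which is minimized at this point. Since $\mathcal L$ is even in $w$, the gradient and the mixed Hessian block vanish.

For the $w$ block, treat $w$ and $\mu\in U$ as independent variables in (7). The Hessian at the origin is the form $\mathbb E\|\mu-M_*[\mu]\|^2$ plus a form of norm $O(\alpha)$. The first form is positive definite in $\mu$. Indeed, if it vanished at some $\mu\ne0$, then $\mu(x)M_*(\cdot,x)=\mu$ almost surely, and $M_*$ would have rank one. Substituting $\mu=Hw/\alpha$ shows that the $w$ block is at least $-C\alpha I$ for small $\alpha$.

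## D Linear Networks

Write $K=BB^\top$ and $s=\|w\|^2$. Then
$$M=K+sI,\qquad \mu=Bw/\alpha,\qquad S=\Big(1+\frac1m\Big)\Sigma+\frac vmI.$$
Let $\hat g=\frac1m\sum_j(y_j-\langle\mu,x_j\rangle)x_j$. The inner step maps $B$ to $B+\alpha\hat gw^\top$ and $w$ to $w+\alpha B^\top\hat g$. Hence
$$\hat f=\mu+M\hat g+\alpha^2\langle\mu,\hat g\rangle\hat g .$$
So $\mathcal L=J(M,\mu)$ for a polynomial $J$ with $J(M,0)=G(M)$. By sign symmetry, $J$ is even in $\mu$. Let $\Gamma=\nabla_MJ$, a symmetric matrix, and $\ell=\nabla_\mu J$. Then
$$\nabla_B\mathcal L=2\Gamma B+\ell w^\top/\alpha,\qquad \nabla_w\mathcal L=2(\operatorname{tr}\Gamma)w+B^\top\ell/\alpha. \tag{11}$$
In this appendix, constants may also depend on $d$ and $p$.

**Lemma 4.** Let $m<\infty$. For each $R_0$ there are $R$ and $\alpha_0$ such that the following holds for $\alpha\le\alpha_0$. Every trajectory starting with $\|\theta\|,\|\mu\|\le R_0$ stays in $\{\|\theta\|,\|\mu\|\le R\}$. On this set, with constants independent of $\alpha$,
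$$\Gamma=\Lambda+O(\|\mu\|^2),\qquad \|\ell\|\le C\|\mu\|,\qquad \langle\ell,\mu\rangle\ge c\|\mu\|^2. \tag{12}$$

*Proof.* We have $J=G+\frac12Q+\alpha^2Y$, where $Y$ is a polynomial in $(M,\mu,\alpha)$ whose terms all have degree at least two in $\mu$. The Gaussian fourth-moment formula gives
$$Q=\|(I-M)\mu\|^2+\frac{\|M\mu\|^2+\|M\|_F^2\|\mu\|^2}{m}\ge\frac{\|\mu\|^2}{m+1}. \tag{13}$$
So $G+\frac12Q$ is coercive in $(M,\mu)$, and $J$ converges to it uniformly on bounded sets as $\alpha\to0$.

Choose a large sphere in $(M,\mu)$-space on which $G+\frac12Q$ exceeds all its possible initial values by at least one. For small $\alpha$ the flow cannot reach this sphere, since $J$ decreases. Because $\|\theta\|^2\le\operatorname{tr}M$, this gives $R$. After decreasing $\alpha_0$, (12) follows from the form of $J$ and (13). ∎

### D.1 Proof of Theorem 2

By Lemmas 3 and 4, almost every trajectory converges to a $0$-stationary point. This point is $(R,0)$-regular, where we take $R\ge1$. By Theorem 1, $\varrho=\|M-M_*\|_F\le C\alpha^{1/30}$ there. We show that $\varrho=0$ when $\alpha$ is small.

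Setting (11) to zero gives
$$2\Gamma K=-\ell\mu^\top,\qquad 2s\operatorname{tr}\Gamma=-\langle\ell,\mu\rangle,\qquad K\ell=-2\alpha^2(\operatorname{tr}\Gamma)\mu. \tag{14}$$
Since $M_*$ is singular, $s\le\lambda_d(M)\le\varrho$. By (12) and the middle identity,
$$c\|\mu\|^2\le C\varrho(\varrho+\|\mu\|^2).$$
For small $\varrho$, this gives $\|\mu\|\le C\varrho$ and hence $\|\Gamma\|\le C\varrho$. Now (14) yields
$$\langle\Gamma,M\rangle=-\langle\ell,\mu\rangle\le0,\qquad \Gamma K=O(\varrho^2),\qquad K\Gamma K=\alpha^2(\operatorname{tr}\Gamma)\mu\mu^\top=O(\varrho^3).$$
Put $D=M_*-K=O(\varrho)$, and let $M_*^+$ be the pseudoinverse of $M_*$. Then
$$\langle\Gamma,M_*\rangle=\operatorname{tr}\big(M_*^+(K+D)\Gamma(K+D)\big)=O(\varrho^3).$$
By (2) and (12),
$$c\varrho^2\le\langle\Gamma,M-M_*\rangle+C\varrho^3\le C\varrho^3.$$
The constants do not depend on $\alpha$, so $\varrho=0$ for small $\alpha$. Then $s=0$ and $K=M_*$. ∎

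### D.2 Proof of Theorem 3

**Part (a).** In parts (a) and (b), $\alpha$ is fixed and constants may depend on it and on $(w_0,B_0)$. Put $X=\|B\|_F^2$. The polynomial $\mathcal L$ is even in $B$ and even in $w$, and
$$\mathcal L=G(sI)+\langle sS-\Sigma,K\rangle+J_2(s,\mu)+(\text{terms of degree}\ge4\text{ in }B).$$
Here $J_2(s,\cdot)$ is the quadratic part of $J(sI,\cdot)$.

For finite $m$ and small $\alpha$, (13) shows that $J_2\ge0$ when $s\le2$. For $m=\infty$,
$$J(sI,\mu)=\tfrac12\mathbb E\Big[\big(1-s-\alpha^2\langle\mu,f_\tau-\mu\rangle\big)^2\|f_\tau-\mu\|^2\Big],$$
and therefore
$$2J_2=(1-s)^2\|\mu\|^2+\alpha^2(1-s)\big(4\mu^\top\Sigma\mu+2\bar\lambda\|\mu\|^2\big)+\alpha^4\,\mathbb E\big[\langle\mu,f_\tau\rangle^2\|f_\tau\|^2\big].$$
In both cases $J_2\ge-C(s-s_0)_+\|\mu\|^2$ for $s\le2$.

Note that $s_0=\bar\lambda/\operatorname{tr}S$ and $\frac d{ds}G(sI)=s\operatorname{tr}S-\bar\lambda$. Thus, while $X\le1$ and $s\le2$,
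$$\frac d{dt}\log s=4\bar\lambda\Big(1-\frac s{s_0}\Big)+O(X), \tag{15}$$
$$\dot X\le\big(4\lambda_{\max}(\Sigma-sS)+CX+C(s-s_0)_+\big)X. \tag{16}$$
Since $s_0(1+\frac1m)\le1$, for $0\le s\le s_0$ we have
$$\lambda_{\max}(\Sigma-sS)=\kappa+(\lambda_1-\kappa)\Big(1-\frac s{s_0}\Big),\qquad \kappa=\frac{v(d\lambda_1-\bar\lambda)}{(m+1)\bar\lambda+dv},$$
with $\kappa=0$ if $m=\infty$. For larger $s$, the same formula holds up to $O(s-s_0)$. Because $0\le\kappa\le\lambda_1/(1+m\bar\lambda/(dv))$ and $c_2<c_*$,
$$\nu:=\frac{\bar\lambda-\lambda_1-\kappa(c_2-1)}{\bar\lambda}\in(0,1).$$

Run the flow until time $c_2t_1$ or until $X=\omega^\nu$, whichever comes first. On this interval, (15) gives $s\le s_0+O(\omega^\nu)$. Combining (15) and (16),
$$\dot X\le\Big(4\kappa+\frac{\lambda_1-\kappa}{\bar\lambda}\,\frac d{dt}\log s+O(\omega^\nu)\Big)X.$$
The error term integrates to $o(1)$. Since $X(0)=O(\omega^2)$ and $s(0)=\omega^2\|w_0\|^2$, Grönwall's inequality gives
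$$X(t)\le C\,\omega^2\cdot\omega^{-2(\lambda_1-\kappa)/\bar\lambda}\cdot e^{4\kappa c_2t_1}=C\omega^{2\nu}.$$
For small $\omega$, the level $\omega^\nu$ is therefore not reached, and $B\to0$ uniformly on $[0,c_2t_1]$.

Equation (15) is linear in $1/s$, up to a perturbation of size $O(\omega^\nu)$ in its coefficient. Hence
$$\frac1{s(t)}=(1+o(1))\Big(\frac{e^{-4\bar\lambda t}}{s(0)}+\frac{1-e^{-4\bar\lambda t}}{s_0}\Big).$$
For $t\ge c_1t_1$, the first term is $O(\omega^{2c_1-2})$. So $s(t)\to s_0$ uniformly on $[c_1t_1,c_2t_1]$.

**Part (b).** For $m=\infty$, the compact set $Z=\{B=0,\ \|w\|=1\}$ consists of zeros of $\mathcal L$. By the Łojasiewicz inequality and compactness, there is $\beta\in(0,1)$ such that $\|\nabla\mathcal L\|\ge c\mathcal L^\beta$ on a neighborhood of $Z$. A piece of trajectory inside this neighborhood, starting at loss $\mathcal L_0$, has length
$$\int\frac{-\dot{\mathcal L}}{\|\nabla\mathcal L\|}\,dt\le\frac{\mathcal L_0^{1-\beta}}{c(1-\beta)}.$$
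By the proof of (a), $B\to0$ uniformly on $[0,2t_1]$, and the distance from $\theta(2t_1)$ to $Z$ tends to zero. For small $\omega$, the rest of the trajectory thus stays in the neighborhood and has length $o(1)$. It converges to a critical point, where the inequality forces $\mathcal L=0$.

**Part (c).** Apply Lemma 4 with $R_0=1$, which covers all small $\omega$. Constants are now independent of $\alpha$ and $\omega$. Put $\zeta=\|\nabla\mathcal L\|$, so that $\int_0^\infty\zeta^2\,dt\le C$.

Suppose $s\ge\alpha$. By (11), $(\nabla_B\mathcal L)w=2\alpha\Gamma\mu+s\ell/\alpha$. Take the inner product with $\mu$ and use (12). For small $\alpha$ this gives
$$\|\mu\|\le C\alpha\zeta/\sqrt s,\qquad\text{so}\qquad \|\mu\|^2/s\le C\zeta^2. \tag{17}$$
Consequently,
$$\frac d{dt}\log s=-4\operatorname{tr}\Gamma-\frac{2\langle\ell,\mu\rangle}s\ge-4\operatorname{tr}\Gamma-C\zeta^2. \tag{18}$$

We next bound $\operatorname{tr}\Gamma$. Let $\Pi$ project onto $w^\perp$, and write
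$$K_0=B\Pi B^\top=\sum_{i=1}^{p-1}a_iz_iz_i^\top$$
with orthonormal $z_i$ and $a_i\ge0$. We have $M-K_0=\alpha^2\mu\mu^\top/s+sI=O(s)$. By (12) and (17),
$$\Gamma=\tfrac12(SK_0+K_0S)-\Sigma+O(s+\zeta^2). \tag{19}$$
Also $(\nabla_B\mathcal L)\Pi=2\Gamma B\Pi$, so $\sqrt{a_i}\,\|\Gamma z_i\|\le\zeta$.

If $a_i\le\lambda_k/(4k\|S\|)$, then $a_iz_i^\top Sz_i\le\lambda_k/(4k)$. Otherwise $\|\Gamma z_i\|\le C\zeta$, and (19) gives
$$a_iz_i^\top Sz_i\le z_i^\top\Sigma z_i+C(s+\zeta+\zeta^2).$$
There are at most $k-1$ vectors $z_i$, so Ky Fan's inequality gives $\sum_iz_i^\top\Sigma z_i\le\bar\lambda-\lambda_k$. Taking the trace in (19),
$$\operatorname{tr}\Gamma\le-\tfrac34\lambda_k+C(s+\zeta+\zeta^2).$$
Choose a constant $s_1\le s_0/2$ with $Cs_1\le\lambda_k/4$. For $\alpha\le s\le s_1$, Young's inequality gives $\operatorname{tr}\Gamma\le C\zeta^2$. In this range, (18) becomes $\frac d{dt}\log s\ge-C\zeta^2$.

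By (a), $s$ exceeds $s_1$ at some time. Afterwards, $\log s$ can fall by at most $C\int\zeta^2\le C'$ during any interval on which $s\in[\alpha,s_1]$. Taking $\alpha_0<s_1e^{-C'}$, we conclude that $s\ge s_1e^{-C'}$ from then on.

By Lemma 3 the flow converges to a critical point. There $\zeta=0$, so (17) gives $\mu=0$. Thus $Bw=0$ with $w\ne0$, and $\operatorname{rank}B\le p-1<k$. ∎

### D.3 Proof of Corollary 2

Write the initialization as $\omega(w_0,B_0)$ with standard Gaussian entries. Its law is absolutely continuous, and it satisfies $\|\theta\|,\|f_\theta\|\le1$ with probability tending to one. Theorem 2 gives the first case.

In the remaining cases, $w_0\ne0$ almost surely. By Theorem 3(b) or 3(c), the limit then has $w\ne0$ for all small $\omega$. Dominated convergence completes the proof. ∎
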